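# Damping Without Convergence: The Solution Quality of Max-sum on Locally Tree-like Random DCOPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen and Zivan observed that damping greatly improves the solutions of Max-sum even when the algorithm does not converge. We prove this, and quantify it, for DCOPs with independent, identically distributed bounded costs on locally tree-like graphs of growing degree. The number of agents tends to infinity before the number of iterations does.

In this limit we determine the normalized gain of Max-sum over a random assignment, for every domain size $q$, damping factor $\lambda$ and iteration. No damping factor makes the algorithm converge: any two iterations disagree on a constant fraction of the variables. Nevertheless, on Erdős–Rényi graphs of this kind with $q=10$, the anytime solution of heavily damped Max-sum attains at least 81% of the optimal gain when values are selected from damped beliefs. Standard Max-sum attains less than 20% in the long run. As $q\to\infty$, the best gain from damped beliefs, over all damping factors, tends to $\pi/\sqrt3$. The long-run gain reaches this value if $(1-\lambda)\ln q\to0$ and vanishes if $(1-\lambda)\ln q\to\infty$.

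## 1 Introduction

Max-sum [7] is the form of Belief propagation used for Distributed Constraint Optimization Problems (DCOPs). It is exact on trees and often poor on graphs with many cycles. The usual remedy is damping, which averages each new message with the previous one in the hope of reaching a fixed point.

The experiments of Cohen and Zivan [5] do not fit this rationale. Damping improved Max-sum drastically, but most runs did not converge. They kept moving among good assignments, the best of which could be recorded by an anytime framework [16]. This raises three questions. Why should a run that does not converge find good solutions? How good are they? And how should the damping factor $\lambda$ depend on the problem? The last was left for future work in [5].

We address these questions for the uniform random cost tables of [5], on locally tree-like graphs of growing degree. These include Erdős–Rényi graphs whose average degree tends to infinity and is $n^{o(1)}$, but not graphs of constant density. Limits are taken first in the number of agents $n$, then in the number of iterations, and last in the domain size $q$. Quality is measured by the normalized *gain* over a random assignment. Our contributions are as follows.

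1. We give the exact limiting gain of every iteration, for all $q$ and $\lambda$, through a deterministic recursion (Theorem 1). We cover value selection from the latest messages, as in [5], and from damped beliefs.
2. We prove that the algorithm converges for no $\lambda<1$. Each assignment differs from every earlier one on a fraction of the variables that does not shrink with time (Theorem 2).
3. We find the long-run gain of standard Max-sum, and prove an explicit anytime guarantee for heavy damping (Proposition 2 and Theorem 3). On Erdős–Rényi and regular graphs with $q=10$, the former is below 20% of the optimal gain. The latter is at least 50% with the selection rule of [5], and at least 81% with damped beliefs.
4. For large domains and damped beliefs we obtain sharp results (Theorem 4). A fixed $\lambda$ has long-run gain $q^{-(1-\lambda)/(1+\lambda)+o(1)}$. The transition to effective damping occurs when $1-\lambda$ is of order $1/\ln q$, and the best achievable gain tends to $\pi/\sqrt3$.

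## 2 Related Work

The theory of Damped Max-sum has concentrated on convergence. Cohen and Zivan [5] bound the convergence time on trees, and Cohen et al. [4] combine damping with the splitting of function-nodes. Zivan et al. [15] prove that sufficient damping yields convergence on adjacent symmetric cycles, and Zaed et al. [14] further examine why damping succeeds. For sum-product, Watanabe and Fukumizu [13] study the local stability of fixed points under damping. We know of no earlier result that determines the solution quality of non-converging Damped Max-sum on random DCOPs.

Tracking messages by a Gaussian recursion is the method of state evolution [1,2]. Kabashima [9] used such a description for Belief propagation on spin glasses. The closest rigorous work is that of El Alaoui, Montanari and Sellke [6], who apply a central limit theorem on trees of large degree to a purpose-built algorithm for Max-Cut. Lemma 2 follows the same plan. Our subject is the existing Max-sum algorithm, and most of the work lies in the long-run analysis of its recursion.

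That recursion is analogous to the mean-field equations of Sompolinsky, Crisanti and Sommers [12] for chaotic neural networks. The energy conservation used in Theorem 3 and Lemma 5 is their idea. They assume a stationary state, whereas our bounds apply to the run started from zero messages. The function $p$ defined below is familiar from the study of Max-$q$-Cut [10] and of Gaussian maxima [3].

## 3 Background

### 3.1 Random DCOPs

There are $n$ variables with domain $\{1,\dots,q\}$, $q\ge2$. In the constraint graph, vertex $i$ has neighbor set $\partial i$ and degree $d_i$. Each edge carries a table $f_{ij}(a,b)=f_{ji}(b,a)$, and the goal is to minimize $\mathrm{cost}(x)=\sum_{ij}f_{ij}(x_i,x_j)$.

All table entries are independent samples from a fixed, bounded, non-constant distribution. An increasing affine change of costs does not affect Max-sum, so we assume mean 0 and variance 1. Define
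$$\mathrm{gain}(x)=-\,\mathrm{cost}(x)\Big/\sum_i\sqrt{d_i}.$$
A random assignment has expected gain 0.

A vertex is *$(k,d)$-good* if its ball of radius $k$ induces a tree and every vertex of that ball has degree at least $d$ in the graph. A sequence of graphs is *admissible* if:

- the maximum degree is $n^{o(1)}$; and
- for all fixed $k,d$, the sum of $1+d_i$ over vertices that are not $(k,d)$-good is $o(n)$.

Erdős–Rényi graphs with average degree $\bar d\to\infty$, $\bar d=n^{o(1)}$, satisfy these conditions in probability. Indeed, counting paths to a short cycle or to a vertex of low degree bounds the expectation of the sum by $\bar d^{\,O(k)}(1+ne^{-\bar d/2})$. All graph sequences below are admissible.

### 3.2 Max-sum with Damping

Let $Q_{j\to i}$ be the message from variable $j$ to the function-node of edge $ij$, and $R_{j\to i}$ the message from that function-node to variable $i$. Additive constants in messages are irrelevant. For $\lambda\in[0,1)$, start from $Q^0=0$ and iterate
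$$R^t_{j\to i}(a)=\min_b\big[f_{ij}(a,b)+Q^t_{j\to i}(b)\big]-\min_bQ^t_{j\to i}(b),$$
$$Q^{t+1}_{i\to j}=\lambda Q^t_{i\to j}+(1-\lambda)\sum_{k\in\partial i\setminus j}R^t_{k\to i}.$$
An iteration is thus a full round, in which function-nodes respond and then variable-nodes update. Standard Max-sum has $\lambda=0$.

For $t\ge1$ we consider two selection rules, with ties broken in a fixed order:
$$\hat x_i^t=\arg\min\sum_{j\in\partial i}R^t_{j\to i},\qquad x_i^t=\arg\min\sum_{s<t}\lambda^{t-1-s}\sum_{j\in\partial i}R^s_{j\to i}.$$
The first is the rule of [5]. The second uses the *damped belief* and needs no extra communication. It is also the ordinary rule when damping is performed by the function-nodes instead, which leaves the messages $Q$ unchanged.

### 3.3 Gaussian Minima

Let $G,G'\in\mathbb R^q$ be jointly Gaussian standard vectors with $\mathbb E\,G(a)G'(b)=r\,\mathbf 1\{a=b\}$, where $0\le r\le1$. Put
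$$p(r)=\Pr(\arg\min G=\arg\min G'),\quad e_q=-\mathbb E\min G,\quad V_q=\mathrm{Var}(\min G),\quad L=\ln q.$$
The Gumbel limit for Gaussian extremes holds with convergence of moments [11]. Hence $e_q\sim\sqrt{2L}$ and $LV_q\to\pi^2/12$. Let $\Phi$ be the standard normal distribution function.

**Lemma 1.**

(i) *$p(r)=\sum_kp_kr^k$ with $p_k\ge0$, $\sum_kp_k=1$, $p_0=1/q$ and $p_1=e_q^2/(q-1)$. Also $\int_0^1p=V_q$.*

(ii) *$1-p(r)\ge c_q\sqrt{1-r}$ for some $c_q>0$.*

(iii) *For $q\ge3$,*
$$\tfrac19\,\Phi\Big(-\sqrt{2L\tfrac{1-r}{1+r}}\Big)\le p(r)\le\exp\Big(-L\tfrac{1-r}{1+r}\Big).$$

*Proof:* (i) Expand the indicators $I_a$ of the events $\arg\min G=a$ in Hermite polynomials. Then $p_k$ is their total squared weight in degree $k$. The degree-one coefficient $\mathbb E\,I_aG(b)$ is $-e_q/q$ if $a=b$ and $e_q/(q(q-1))$ otherwise, which gives $p_1$. The last claim is the identity $\mathrm{Var}\,\psi(G)=\int_0^1\mathbb E\langle\nabla\psi(G),\nabla\psi(G')\rangle\,dr$ for Lipschitz $\psi$ [3], with $\psi=\min$.

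(ii) By monotonicity we may assume $r\ge1/2$. Let $m=\sqrt{1-r}$, and write $G=\sqrt rN+mN'$ and $G'=\sqrt rN+mN''$ with $N,N',N''$ independent and standard. Consider the event that:

- $|N(1)|\le1$, $|N(1)-N(2)|\le m$, and $N(a)\ge9$ for $a\ge3$;
- all coordinates of $N'$ and $N''$ lie in $[-2,2]$;
- $N'(1)-N'(2)>1$ and $N''(2)-N''(1)>1$.

It has probability at least $c_qm$, and on it the two minimizers are 2 and 1.

(iii) Gaussian hypercontractivity [3] gives $\mathbb E\,I_a(G)I_a(G')\le\|I_a\|_{1+r}^2=q^{-2/(1+r)}$. Summing over $a$ proves the upper bound.

For the lower bound, choose $z$ with $\Phi(-z)=1/q$, so that $0<z\le\sqrt{2L}$. Given $G(a)<-z$, we have $G'(a)<-z$ with probability at least $\Phi(-z\sqrt{(1-r)/(1+r)})$. Independently, all other coordinates of both vectors exceed $-z$ with probability at least $(1-2/q)^{q-1}\ge1/9$. Sum over $a$. □

The number $e_q$ serves as a yardstick for solution quality.

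**Proposition 1.** *Let $\bar d$ be the average degree, and suppose $\sum_i\sqrt{d_i}=\Omega(n\sqrt{\bar d})$, as in regular and Erdős–Rényi graphs. Then the optimal gain is at most $e_q+o(1)$ with probability tending to one.*

*Proof:* First let the entries be Gaussian. Then
$$\mathbb E\big(\mathrm{cost}(x)-\mathrm{cost}(x')\big)^2\le2\sum_id_i\mathbf 1\{x_i\ne x_i'\}.$$
The right side is the increment variance of $\sum_i\sqrt{d_i}\,G_i(x_i)$ for independent standard vectors $G_i$. The Sudakov–Fernique inequality gives $\mathbb E\max_x(-\mathrm{cost}(x))\le e_q\sum_i\sqrt{d_i}$.

For general entries use Lindeberg's replacement method. The function $\beta^{-1}\ln\sum_xe^{-\beta\,\mathrm{cost}(x)}$ is within $nL/\beta$ of the maximum, and its third derivative in one entry is at most $\beta^2$ in absolute value. Replacing the entries one at a time by Gaussians changes its mean by $O(\beta^2n\bar d)$. With $\beta=\bar d^{-1/3}$ the total error is $O(n\bar d^{1/3})$. Finally, the optimum has variance $O(n\bar d)$ by the Efron–Stein inequality. □

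## 4 Reducing Damped Max-sum to a Recursion

We define centered random variables $v_0,v_1,\dots$ and treat them as vectors, with $\langle v,v'\rangle=\mathbb E\,vv'$. Let $c=(c(1),\dots,c(q))$ be one random row of a table, and let $v_0=\min c-\mathbb E\min c$. Given $v_0,\dots,v_{t-1}$, put
$$y_t=\sum_{s<t}\lambda^{t-1-s}v_s,\qquad\rho_t=\|y_t\|,\qquad u_t=y_t/\rho_t,\qquad r(s,t)=\langle u_s,u_t\rangle.$$
Extend a centered Gaussian sequence $G_1,G_2,\ldots\in\mathbb R^q$, independent of $c$, so that $\mathbb E\,G_s(a)G_t(b)=r(s,t)\mathbf 1\{a=b\}$. Then set $v_t=c(\arg\min G_t)$.

For $s,t\ge1$ this gives
$$y_{t+1}=\lambda y_t+v_t,\qquad\langle v_s,v_t\rangle=p(r(s,t)),\qquad\langle v_0,v_t\rangle=\theta,\tag{1}$$
where $\theta=\mathbb E\,v_0c(1)$. We have $\theta\ge0$, since $v_0$ is nondecreasing in $c(1)$. Also $\theta\le\|v_0\|/\sqrt q$, by Cauchy–Schwarz applied to the average of the row.

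Hence **all inner products among these vectors are nonnegative**. Moreover $\|v_t\|=1$ for $t\ge1$, and
$$0<\rho_t\le\|v_0\|+\min\{t-1,\ 1/(1-\lambda)\}.\tag{2}$$
Equation (1) is a deterministic recursion for the inner products. The quantity that governs solution quality is
$$\alpha_t=\langle u_t,v_t\rangle\in[0,1].$$

Let $\bar R^s_{j\to i}$ be $R^s_{j\to i}$ minus its expectation over the table $f_{ij}$ alone.

**Lemma 2.** *Fix $q,\lambda,t$. Let $i$ be $(t+1,d)$-good, and let $J$ be $\partial i$, possibly with one vertex removed. The arrays $(\bar R^s_{j\to i}(a))_{s\le t,\,a}$, $j\in J$, are independent, bounded and centered. As $d\to\infty$, their covariances tend uniformly to $\langle v_s,v_{s'}\rangle\mathbf 1\{a=a'\}$. Their sum divided by $\sqrt{|J|}$ tends in law to the centered Gaussian array with this covariance.*

*Proof:* Different $j$ involve disjoint sets of tables, which gives independence. Each entry of $R^s_{j\to i}$ lies between the smallest and largest possible cost.

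The messages $Q^s_{j\to i}$ are independent of $f_{ij}$, and $R^s_{j\to i}(a)$ uses only row $a$ of $f_{ij}$. Given these messages, different values $a$ therefore yield independent and identically distributed sequences. So centering subtracts a constant independent of $a$, and covariances with $a\ne a'$ vanish.

For the remaining covariances use induction on $t$. For $t=0$, the variable $\bar R^0_{j\to i}(a)$ has the law of $v_0$. For $t\ge1$, apply the induction hypothesis at $j$. Up to additive constants, the vectors
$$Q^s_{j\to i}\big/\big((1-\lambda)\rho_s\sqrt{d_j-1}\big),\qquad1\le s\le t,$$
converge jointly in law to $G_1,\dots,G_t$.

With probability tending to one, the gap between the two smallest entries of each $Q^s_{j\to i}$ thus exceeds the range of the costs. On this event, which is independent of $f_{ij}$,
$$\bar R^s_{j\to i}(a)=f_{ij}(a,\arg\min Q^s_{j\to i}).$$
So $(\bar R^s_{j\to i}(a))_{s\le t}$ tends in law to $(v_s)_{s\le t}$, and boundedness gives convergence of the covariances. The multivariate central limit theorem completes the step. □

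**Theorem 1.** *Fix $q\ge2$, $\lambda\in[0,1)$ and $s,t\ge1$. Along any admissible sequence of graphs, in probability,*
$$\mathrm{gain}(x^t)\to e_q\,\alpha_t,\qquad\mathrm{gain}(\hat x^t)\to e_q\,p(\alpha_t).$$
*The fraction of variables on which $x^s$ and $x^t$ agree tends to $p(r(s,t))$. For $\hat x^s$ and $\hat x^t$ it tends to $p(p(r(s,t)))$.*

*Proof:* Assume $s\le t$. Call a vertex good if it is $(t+3,d)$-good, where $d\to\infty$ slowly enough that the other vertices and their edges number $o(n)$.

Both rules select $x_i$ to minimize a belief $\sum_{k\le t}\omega_k\sum_j\bar R^k_{j\to i}$. Here $z=\sum_k\omega_kv_k$ equals $y_t$ for one rule and $v_t$ for the other. Let $x_{i\to j}$ be the minimizer when the terms coming from $j$ are omitted. On an edge with good endpoints,
$$f_{ij}(x_i,x_j)=f_{ij}(x_i,x_{j\to i})+f_{ij}(x_{i\to j},x_j)-f_{ij}(x_{i\to j},x_{j\to i}),\tag{3}$$
unless both $x_i\ne x_{i\to j}$ and $x_j\ne x_{j\to i}$. The last term has mean zero, because its arguments are independent of $f_{ij}$.

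The exception requires each of the two reduced beliefs to have two entries within $O(1)$ of each other. These two events are independent. At $i$, a difference of two entries is a sum of $d_i-1$ independent bounded terms, each of variance $2\|z\|^2+o(1)$, and likewise at $j$. By the Berry–Esseen theorem the exception has probability $O(1/\sqrt{d_id_j})=O(1/d_i+1/d_j)$. Summing (3) over the edges gives
$$\mathbb E\,\mathrm{cost}(x)=\sum_{i\text{ good}}\sqrt{d_i}\;\mathbb E\,H_i(x_i)+O(n),\qquad H_i(a)=\frac1{\sqrt{d_i}}\sum_{j\in\partial i}f_{ij}(a,x_{j\to i}).$$
The error is negligible, since $n=o(\sum_i\sqrt{d_i})$.

Append $f_{ij}(\cdot,x_{j\to i})$ to the $j$-th array of Lemma 2. The arrays remain independent, and entries for different values $a$ remain uncorrelated. The new entry at $a$ has variance 1 and covariance $\theta$ with $\bar R^0_{j\to i}(a)$. For $k\ge1$, its covariance with $\bar R^k_{j\to i}(a)$ is
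$$\Pr\big(x_{j\to i}=\arg\min Q^k_{j\to i}\big)+o(1)=p\big(\langle z,u_k\rangle/\|z\|\big)+o(1),$$
by Lemma 2 applied at $j$.

Thus $H_i$ and the normalized belief tend jointly to standard Gaussian vectors $G',G$ with some coordinatewise correlation $\varrho$. If $z=y_t$, the covariances just computed are $\langle v_t,v_k\rangle$, so $\varrho=\alpha_t$. If $z=v_t$, only $k=t$ contributes, so $\varrho=p(\alpha_t)$. Since $\mathbb E\,H_i(x_i)^2\le q$, expectations converge:
$$\mathbb E\,H_i(x_i)\to\mathbb E\,G'(\arg\min G)=-\varrho\,e_q.$$

This proves the gain formulas in expectation. The agreement formulas hold in expectation directly by Lemma 2. The cost and the agreement count are sums of $n^{1+o(1)}$ bounded terms, each independent of all but $n^{o(1)}$ of the others. Their variances are $o(n^2)$, which gives convergence in probability. □

In particular, the best of $x^1,\dots,x^T$, which is the anytime solution, has limiting gain $e_q\max_{t\le T}\alpha_t$.

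## 5 Exploration and Solution Quality Bounds

### 5.1 Damping Does Not Cause Convergence

**Theorem 2.** *For every $q\ge2$ and $\lambda\in[0,1)$ there is $\delta>0$ with the following property. For all fixed $1\le s<t$, along any admissible sequence, $x^s$ and $x^t$ differ on at least $\delta n$ variables with probability tending to one. The same holds for $\hat x^s$ and $\hat x^t$.*

*Proof:* Let $\nu_t$ be the distance of $v_t$ from the span of $v_0,\dots,v_{t-1}$, with $\nu_0=\|v_0\|>0$. The distance of $u_t$ from the span of $u_1,\dots,u_{t-1}$ is $m_t=\nu_{t-1}/\rho_t$.

Resample $G_t$ conditionally on $G_1,\dots,G_{t-1}$. The copy has correlation $1-m_t^2$ with $G_t$. The variables $v_0,\dots,v_{t-1}$ are functions of $c,G_1,\dots,G_{t-1}$, so by Lemma 1(ii),
$$\nu_t^2\ge\mathbb E\,\mathrm{Var}(v_t\mid c,G_1,\dots,G_{t-1})=1-p(1-m_t^2)\ge c_q\,\nu_{t-1}/\rho_t.$$
By (2), $c_q/\rho_t\ge\varepsilon$ for some $\varepsilon>0$ independent of $t$. Induction gives $\nu_t\ge\min\{\nu_0,\varepsilon\}$.

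Therefore $1-p(r(s,t))=\|v_t-v_s\|^2/2\ge\nu_t^2/2$ is bounded away from zero. By Lemma 1(ii), so is $1-p(p(r(s,t)))$. Apply Theorem 1. □

### 5.2 Fixed Domains

**Proposition 2.** *For $\lambda=0$, the sequence $\alpha_t$ starts at $\alpha_1\le q^{-1/2}$ and converges monotonically to the unique fixed point $r_q$ of $p$ in $[0,1)$. Moreover $p_0\le r_q\le p_0/(1-p_0-p_1)$, so $r_q\sim1/q$.*

*Proof:* We have $\alpha_1=\theta/\|v_0\|$ and $u_{t+1}=v_t$. Hence $\alpha_{t+1}=p(r(t,t+1))=p(\alpha_t)$.

The convex function $p(r)-r$ is positive at 0, zero at 1, and negative just below 1 by Lemma 1(ii). It therefore has one zero in $[0,1)$, and iteration of the increasing map $p$ converges monotonically to it. The bounds follow from $p_0\le p(r)\le p_0+p_1r+(1-p_0-p_1)r^2$. □

For heavy damping the relevant constant is
$$A_q=\Big(\inf_{0\le r<1}\frac{2}{1-r^2}\int_r^1p\Big)^{1/2}.$$
Letting $r\to1$ shows that $A_q\le1$.

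**Theorem 3.** *Let $q\ge2$ and $0<A<A_q$. There are $\lambda_0<1$ and $K$ such that, for every $\lambda\in[\lambda_0,1)$, every window of at least $K/(1-\lambda)$ consecutive iterations contains a $t$ with $\alpha_t\ge A$. On admissible graphs, the limiting anytime gain over such a window is therefore at least $e_qA$ with damped beliefs, and at least $e_qp(A)$ with the rule of [5].*

*Proof:* Suppose not. Then there are $\lambda_m\to1$ and windows of at least $m/(1-\lambda_m)$ iterations on which $\alpha_t<A$. Discard the first $\lceil1/(1-\lambda_m)\rceil$ iterations of each window. On what remains, $\rho_t^2\ge\sum_{j=0}^{t-2}\lambda^{2j}\to\infty$ uniformly as $m\to\infty$.

*Passing to a curve.* Join the points $\lambda^{-t}y_t$ of the window by line segments. Segment $t$ has direction $v_t$. Parametrize the resulting curve $y(\tau)$, $0\le\tau\le T_m$, so that $y'=\|y\|\,v$, where $v(\tau)$ is the current direction.

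Segment $t$ takes time $\int_0^1\|\lambda y_t+zv_t\|^{-1}dz$, which lies between $1/\rho_{t+1}$ and $1/(\lambda\rho_t)$. So the segments take uniformly vanishing time, and $T_m\to\infty$ by (2).

Put $u=y/\|y\|$ and $\alpha(\tau)=\langle u,v\rangle$. Then $u'=v-\alpha u$ and $\|u'\|\le1$. Since $p$ is uniformly continuous, we have, uniformly,
$$\alpha(\tau)\le A'=A+o(1),\qquad\langle v(\tau),v(\tau')\rangle=p\big(\langle u(\tau),u(\tau')\rangle\big)+o(1).$$
Integrate $u'=v-\alpha u$ over $[\tau,\tau+\ell]$ and over $[0,\tau]$, and drop the nonnegative term containing $u(0)$. This gives
$$\langle u(\tau),u(\tau+\ell)\rangle\ge e^{-A'\ell}+\int_0^\ell\!\!\int_0^\tau e^{-A'(\ell-z+z')}\langle v(\tau+z),v(\tau-z')\rangle\,dz'\,dz.$$

Let $\psi(\ell)\in[0,1]$ be the lower limit of the left side as $m,\tau\to\infty$ subject to $\tau+\ell\le T_m$. The function $\psi$ is Lipschitz. Fatou's lemma gives $\psi\ge\mathcal T\psi$, where
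$$(\mathcal T\psi)(\ell)=e^{-A\ell}+\int_0^\ell\!\!\int_0^\infty e^{-A(\ell-z+z')}p(\psi(z+z'))\,dz'\,dz.$$

*No such function exists.* The operator $\mathcal T$ is monotone. Its iterates starting from 0 thus increase to a fixed point $\phi$ with $0\le\phi\le\psi\le1$ and $\phi(0)=1$. Differentiating $\phi=\mathcal T\phi$ twice gives
$$\phi''=A^2\phi-p(\phi).$$
Multiplying by $2\phi'$ and integrating,
$$\phi'^2=\phi'(0)^2+2\int_\phi^1p-A^2(1-\phi^2)\ge(A_q^2-A^2)(1-\phi^2).\tag{4}$$
Now $\phi'(0)\le0$ and $\phi''(0)=A^2-1<0$, so $\phi$ begins by strictly decreasing. From then on, (4) keeps $\phi'$ negative and bounded away from zero. This contradicts $\phi\ge0$. □

If variable-nodes and function-nodes send simultaneously, as in the indexing of [5], the recursion becomes $y_{t+1}=\lambda y_t+v_{t-1}$ with $y_1=0$ and $v_1=v_0$. This shift does not affect the proofs of Theorems 1 and 3 (for iterations $t\ge2$), and for $\lambda=0$ each iteration simply occurs twice. Theorems 2 and 4 are claimed only for full rounds.

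### 5.3 Large Domains

We now obtain matching upper and lower bounds as $q\to\infty$. In this subsection $q$ is large, and $C$ denotes absolute constants, which may change from line to line.

Let $w_{j,t}=\lambda^{t-1-j}/\rho_t$ be the weight of $v_j$ in $u_t$. For $1\le s\le t$ write
$$u_t=F(s,t)\,u_s+S(s,t),\qquad F(s,t)=\lambda^{t-s}\rho_s/\rho_t,\qquad S(s,t)=\sum_{j=s}^{t-1}w_{j,t}v_j,$$
and define
$$W(s,t)=\sum_{j=s}^{t-1}w_{j,t},\qquad Z(s,t)=\|S(s,t)\|,\qquad X(s,t)=\langle S(s,t),u_s\rangle.$$
Omitting the arguments $(s,t)$, we have
$$r=F+X,\quad1-r^2=Z^2-X^2,\quad F\ge1-Z,\quad F^2+Z^2\le1,\quad Z\le W.\tag{5}$$
For $s\le m\le t$ we have $F(s,t)=F(s,m)F(m,t)$ and
$$W(s,t)=W(m,t)+F(m,t)W(s,m),\qquad Z(s,t)^2\ge Z(m,t)^2+F(m,t)^2Z(s,m)^2.\tag{6}$$
The inequalities between squares use the nonnegativity of inner products. For the same reason $w_{0,t}\|v_0\|\le1$, and so $w_{0,t}\theta\le q^{-1/2}$.

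**Lemma 3.** *For all $\lambda$ and $1\le s\le t$, $\;W(s,t)\le C\big(Z(s,t)+\sqrt L\,Z(s,t)^2\big)$.*

*Proof:* Call a nonempty interval $[s,t)$ *short* if $W(s+1,t)\le L^{-1/2}$. In that case (5) gives $\|u_j-u_t\|^2\le2/L$ for $s<j<t$. Any two such indices have $1-r(j,k)\le4/L$, so $\langle v_j,v_k\rangle\ge c_0:=\Phi(-\sqrt8)/9$ by Lemma 1(iii). A short interval therefore satisfies
$$Z(s,t)^2\ge w_{s,t}^2+c_0W(s+1,t)^2\ge c_0W(s,t)^2/2.$$

Cut a general interval from the right into blocks $[m_{i+1},m_i)$, with $m_0=t$. Each block is the shortest one with $W(m_{i+1},m_i)>L^{-1/2}$. The blocks, and the remainder if there is one, are short. By (6), the remainder contributes at most $CZ(s,t)$ to $W(s,t)$.

Put $F_i=F(m_i,t)$ and $Z_i=Z(m_{i+1},m_i)$. Each block has $W\le\sqrt L\,W^2\le C\sqrt L\,Z_i^2$, so the blocks contribute at most $C\sqrt L\sum_iF_iZ_i^2$. There are two cases.

- If $Z(s,t)\le1/2$, then every $F_i\ge1/2$, and $\sum_iF_iZ_i^2\le2Z(s,t)^2$ by (6).
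- Otherwise, use $Z_i^2\le2(1-F(m_{i+1},m_i))$ to get $\sum_iF_iZ_i^2\le2\sum_i(F_i-F_{i+1})\le2\le8Z(s,t)^2$. □

**Lemma 4.** *For all sufficiently large $q$, all $\lambda$ and all $1\le s\le t$, we have $X(s,t)\le CL^{-1/4}Z(s,t)$ and $\alpha_t\le C/\sqrt L$. Moreover, for every $M\ge0$,*
$$\sum_{1\le k<t:\ LZ(k,t)^2\ge M}w_{k,t}\,p(r(k,t))\le Ce^{-M/8}/\sqrt L.\tag{7}$$

*Proof:* Call $t$ *regular* if $X(k,t)\le Z(k,t)/2$ for all $1\le k<t$. For regular $t$, Lemma 1(iii), (5) and $(1-r)/(1+r)\ge(1-r^2)/4$ give
$$p(r(k,t))\le\exp\big(-3LZ(k,t)^2/16\big).\tag{8}$$
For an integer $N\ge0$, the indices $k$ with $LZ(k,t)^2<N+1$ form an interval ending at $t$. By Lemma 3 their total weight is at most $C(N+1)/\sqrt L$. Summing (8) over $N\ge\lfloor M\rfloor$ proves (7). Since
$$\alpha_t=w_{0,t}\theta+\sum_{1\le k<t}w_{k,t}\,p(r(k,t)),\tag{9}$$
we also get $\alpha_t\le C/\sqrt L$ for regular $t$.

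We prove regularity by induction. Suppose all $j<t$ are regular, and fix $s<t$. We must bound $X(s,t)=\sum_{j=s}^{t-1}w_{j,t}\langle v_j,u_s\rangle$. Let $m$ be the largest index in $[s,t)$ with $Z(s,m)\le L^{-1/4}$.

For $s\le j\le m$ we have $F(s,j)\ge F(s,m)\ge1/2$, and hence $\langle v_j,u_s\rangle\le2\alpha_j\le C/\sqrt L$. By Lemma 3 and (6), these indices have total weight
$$w_{m,t}+F(m,t)W(s,m)\le CL^{1/4}Z(s,t).$$

For $m<j<t$ we have $Z(k,j)>L^{-1/4}$ for all $k\le s$. By (8) and Lemma 3,
$$\langle v_j,u_s\rangle\le q^{-1/2}+W(1,s)\,e^{-3\sqrt L/16}\le C\sqrt L\,e^{-3\sqrt L/16}.$$
These indices have total weight at most $C\sqrt L\,Z(s,t)$.

Adding the two parts gives $X(s,t)\le CL^{-1/4}Z(s,t)$. The constant is absolute, because only the regularity of earlier iterations was used. For large $q$, iteration $t$ is therefore regular. □

Let $\gamma_t=e_q\alpha_t$ denote the limiting gain with damped beliefs.

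**Lemma 5.** *Let $q\to\infty$, with $\lambda$ and $t$ depending on $q$ arbitrarily, and put $h=\sqrt L/\rho_t$.*

(i) *If $h\to\infty$, then $\gamma_t\to0$.*

(ii) *If $h\to h_0\in(0,\infty)$, every limit point of $\gamma_t$ lies in $(0,\pi/\sqrt3)$.*

(iii) *If $h\to0$, then $\gamma_t\to\pi/\sqrt3$.*

*Proof:* (i) We have $LZ(k,t)^2\ge Lw_{t-1,t}^2=h^2$ for all $1\le k<t$. Apply (7) and (9).

For (ii) and (iii) we may pass to subsequences. The functions $g_q(z)=p(1-z/L)$ are convex and decreasing, and Lemma 1(iii) gives
$$\Phi(-\sqrt{2z})/9\le g_q(z)\le e^{-z/2}.$$
Along a subsequence they converge locally uniformly on $(0,\infty)$ to a convex function $g$ with the same bounds. By dominated convergence and Lemma 1(i),
$$\int_0^\infty g=\lim LV_q=\pi^2/12.$$

Fix $T$ and consider the window $t-T/h\le j\le t$. Here $\rho_t\to\infty$, the norm $\|v_0\|$ is bounded, and the window has length $o(\rho_t)$. By (2), the window lies in $j\ge1$, and $\lambda^{t-j}\to1$ uniformly on it. Since $|\rho_t-\lambda^{t-j}\rho_j|\le t-j$, also $\rho_j/\rho_t\to1$.

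Thus all weights within the window are $(1+o(1))h/\sqrt L$, and all correlations $r$ in it tend to 1. Put $D(k,j)=L(1-r(k,j))$. By (5) and Lemma 4, uniformly for $k<j$ in the window,
$$D(k,j)=(1+o(1))\,\frac{h^2}2\sum_{k\le i,\,i'<j}g_q(D(i,i')).\tag{10}$$

(ii) By induction on the lag $\ell=j-k$, equation (10) gives $D(k,j)\to\xi_\ell$, where
$$\xi_0=0,\qquad\xi_\ell-\xi_{\ell-1}=h_0^2/2+h_0P_{\ell-1},\qquad P_\ell=h_0\sum_{i=1}^\ell g(\xi_i).$$
Since $\xi_\ell\to\infty$ and $LZ^2\ge D$, the bound (7) controls the tail of (9). Hence $\sqrt L\,\alpha_t\to P_\infty>0$. As $0<g<1$,
$$P_\ell^2-P_{\ell-1}^2=h_0g(\xi_\ell)\big(2P_{\ell-1}+h_0g(\xi_\ell)\big)<2g(\xi_\ell)(\xi_\ell-\xi_{\ell-1})\le2\int_{\xi_{\ell-1}}^{\xi_\ell}g.$$
So $P_\infty^2<\pi^2/6$, and $\gamma_t\to\sqrt2P_\infty<\pi/\sqrt3$.

(iii) Regard $D$ as a symmetric function of the rescaled times $h(t-k)$ and $h(t-j)$. On bounded sets, (10) places it within $o(1)$ of a uniformly Lipschitz family. Along a subsequence it therefore converges locally uniformly.

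For $0<\tau'-\tau\le T$, the bounds on $g_q$ show that the limit satisfies
$$c_T(\tau'-\tau)^2\le D(\tau,\tau')\le(\tau'-\tau)^2/2$$
with $c_T>0$. It is positive off the diagonal, so bounded convergence in (10) gives
$$D(\tau,\tau')=\tfrac12\iint_{[\tau,\tau']^2}g(D).\tag{11}$$

We claim that $D$ depends only on the lag. Let $\tilde D$ be a translate of $D$ in time, which also solves (11). For $\ell\le T$, let $\Delta(\ell)\le1/2$ be the supremum of $|D-\tilde D|/(\tau'-\tau)^2$ over lags in $(0,\ell]$. By convexity of $g$, at lag $\ell$ we have
$$|g(D)-g(\tilde D)|\le\eta(\ell)\Delta(\ell),\qquad\eta(\ell)=\big(g(0+)-g(c_T\ell^2)\big)/c_T.$$
The function $\eta$ is nondecreasing, at most $1/c_T$, and tends to 0 at 0. By (11),
$$\Delta(\ell)\le\sup_{0<\ell'\le\ell}\frac1{\ell'}\int_0^{\ell'}\eta\,\Delta.$$
Choose $\ell_0>0$ with $\eta(\ell_0)<1$. Then $\Delta(\ell_0)=0$, and consequently $\Delta(\ell)\le(c_T\ell_0)^{-1}\int_0^\ell\Delta$. Gronwall's inequality gives $\Delta=0$, proving the claim.

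Write $D(\tau,\tau')=\xi(|\tau'-\tau|)$. Equation (11) becomes $\xi''=g(\xi)$ with $\xi(0)=\xi'(0)=0$. Hence $\xi\to\infty$ and $\xi'^2=2\int_0^\xi g$. Using (7) again for the tail of (9),
$$\sqrt L\,\alpha_t\to\int_0^\infty g(\xi(\ell))\,d\ell=\xi'(\infty)=\pi/\sqrt6.$$
Since $e_q\sim\sqrt{2L}$, we conclude that $\gamma_t\to\pi/\sqrt3$. □

**Theorem 4.** *Let $\gamma_t$ be the limiting gain with damped beliefs on admissible graphs. Let $\gamma^-$ and $\gamma^+$ be its lower and upper limits as $t\to\infty$. As $q\to\infty$:*

(a) *$\sup_{\lambda\in[0,1),\,t\ge1}\gamma_t\to\pi/\sqrt3$.*

(b) *Let $\lambda$ depend on $q$, and put $\kappa=(1-\lambda)\ln q$. If $\kappa\to0$, then $\gamma^\pm\to\pi/\sqrt3$. If $\kappa\to\infty$, then $\gamma^\pm\to0$. If $\kappa$ has a positive finite limit, all limit points of $\gamma^\pm$ lie strictly between these two values.*

(c) *For fixed $\lambda\in[0,1)$, $\;\gamma^\pm=q^{-(1-\lambda)/(1+\lambda)+o(1)}$.*

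*Proof:* (b) Put $h_t=\sqrt L/\rho_t$. Lemma 3 gives
$$\frac{1-\lambda^{t-1}}{(1-\lambda)\rho_t}=W(1,t)\le C\sqrt L,$$
so $\limsup_th_t\le C\kappa$. In the other direction, (1) gives
$$\rho_{t+1}^2=\lambda^2\rho_t^2+2\lambda\rho_t\alpha_t+1.\tag{12}$$
Take upper limits in $t$ and use $\alpha_t\le C/\sqrt L$. This shows that $h_-=\liminf_th_t$ satisfies $h_-^2+Ch_-\ge\kappa$.

At late iterations, $h_t$ therefore tends to zero, tends to infinity, or stays bounded away from both, according as $\kappa$ does. Apply Lemma 5 to late iterations at which $\gamma_t$ is within $1/q$ of $\gamma^\pm$.

(a) Every sequence of pairs $(\lambda,t)$ has a subsequence covered by Lemma 5. This gives the upper bound, and (b) shows that it is attained in the limit.

(c) The case $\lambda=0$ is Proposition 2. For $\lambda>0$, equation (12) gives $\rho_t^2=1/(1-\lambda^2)+o(1)$ at late iterations, so $F(t-1,t)=\lambda+o(1)$. By (5) and Lemma 4, $r(t-1,t)=\lambda+o(1)$, and $r(k,t)\le\lambda+o(1)$ for all $k<t$. Then (9) and Lemma 3 yield
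$$p(\lambda+o(1))/\rho_t\le\alpha_t\le w_{0,t}\theta+C\sqrt L\,p(\lambda+o(1)).$$
Since $w_{0,t}\to0$ as $t\to\infty$, Lemma 1(iii) completes the proof. □

The selection rule matters for large domains. By Lemmas 4 and 1(iii), the limiting gain $e_qp(\alpha_t)$ of the rule of [5] is at most $q^{-1+o(1)}$, whatever $\lambda$ is.

Theorem 4(a) also limits what damping can achieve. Suppose the variables act once, in random order, each choosing its best value against its earlier neighbors. A variable at relative position $z$ in the order has about $zd_i$ earlier neighbors, whose values are independent of the connecting tables. By the central limit theorem, the expected gain tends to $e_q\int_0^1\sqrt z\,dz=\frac23e_q$. For large $q$ this exceeds $\pi/\sqrt3$.

## 6 Evaluation for the Benchmark Domain Size

The uniform random problems of [5] have ten values per domain. We evaluate our bounds for this size.

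**Corollary 1.** *Let $q=10$, and consider admissible Erdős–Rényi or regular graphs as $n\to\infty$. For $\lambda$ close enough to 1 and a long enough fixed run, the anytime solution attains at least 81% of the optimal gain with damped beliefs, and at least 50% with the rule of [5]. Every sufficiently late fixed iteration of standard Max-sum attains less than 20%.*

*Proof:* Let $B=2\sum_{k\ge2}p_k/(k+1)=2V_q-2p_0-p_1$. Using $1-r^{k+1}\ge1-r^3$ for $k\ge2$, and then the AM–GM inequality,
$$\frac2{1-r^2}\int_r^1p\ \ge\ p_1+Br+\frac{2p_0+B}{1+r}\ \ge\ p_1-B+2\sqrt{B(2p_0+B)}.$$
The tabulated moments are $e_{10}\approx1.5388$ and $V_{10}\approx0.3443$ [8]. They give $p_1\approx0.2631$ and $B\approx0.2256$, and the right side exceeds $0.6565$. Thus $A_{10}>0.81$.

For $k\ge2$ we have $0.81^k\ge2.25/(k+1)-0.1$. This is a direct check for $k\le21$, and the right side is negative afterwards. Hence
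$$p(0.81)\ge p_0+0.81p_1+1.125B-0.1(1-p_0-p_1)>0.5.$$
Theorem 3 and Proposition 1 give the first two claims.

They also show that the optimal gain is at least $0.81e_{10}$. Proposition 2 gives $r_{10}<0.158$, and $0.158/0.81<0.2$. □

## 7 Conclusion

On locally tree-like random DCOPs of large degree, damping improves Max-sum without making it converge. The gain of an iteration is determined by $\alpha_t$, the correlation between an agent's damped belief and the next messages it receives. Without damping this correlation decays to about $1/q$ for large domains. Heavy damping sustains a much larger correlation, while the assignment keeps changing. For large domains, the analysis suggests taking $1-\lambda$ small compared with $1/\ln q$ and selecting values from damped beliefs.

Several questions remain open. For fixed $q$ and $\lambda>0$ we have not shown that $\alpha_t$ converges, nor that the constant $A_q$ is tight. Graphs of constant density, structured constraints such as graph coloring, and runs whose length grows with $n$ are outside our results. So is the additional benefit that the anytime framework draws from cost fluctuations in small instances.
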